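# Ranks and Optima: Sharp Consistency and Minimax Rates for Transfer under Kendall Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based transfer relies on the principle that two objectives with nearly the same ordering have nearby maximizers. The optimization consistency theorem of RA-TBO bounds their distance by a multiple of $(1-\tau)^{1/(2d\max(\alpha,\beta))}$, where $\tau$ is Kendall's correlation and $\alpha,\beta$ are the growth orders of the target and the source. We prove that the true exponent is $1/(d(\alpha+\beta))$, and we find the exact leading constant for interior maximizers when $\alpha,\beta>1$. We then allow arbitrary algorithms and arbitrary measurable sources. For $\alpha>1$, we determine the minimax positional error and simple regret up to constants, uniformly in the correlation, the number of target evaluations and the noise level. We also determine the minimax cumulative regret, the cost of not knowing $\tau$, and the correlation threshold at which transfer improves the regret exponent for a Matérn kernel of any smoothness.

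## 1. Introduction

Transfer Bayesian optimization uses a previously studied source task to save evaluations of an expensive target. The two tasks may be measured on unrelated scales, so several methods compare only their orderings. RA-TBO (Anonymous) does this through Kendall's $\tau$.

That paper justifies the approach by its Optimization Consistency theorem (Theorem 5.2 and Appendix D there). For a Lipschitz target $f$ and source $g$ with growth orders $\alpha$ and $\beta$ at their maximizers $x_f$ and $x_g$, it states

$$\|x_f-x_g\|\le C(1-\tau)^{1/(2d\max(\alpha,\beta))}.\tag{1}$$

This bound comes without a lower bound. It requires a regular source with a unique maximizer, which a fitted surrogate need not be. It also concerns only the point $x_g$, and so does not say how many target evaluations the source saves.

We address these three limitations. Our contributions are the following.

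1. We replace (1) by the sharp bound, with exponent $1/(d(\alpha+\beta))$. This is a strict improvement whenever $\alpha\ne\beta$. We also obtain the sharp constant (Theorem 5.1).
2. We find the best error that any algorithm can guarantee with $T$ target evaluations, with no logarithmic gap (Theorem 5.2). With no assumption on the source, $T\ge1$ exact evaluations give positional error $C((1-\tau)/T)^{1/(2d\alpha)}$.
3. For unknown correlation, we determine the optimal regret trade-off up to logarithms (Theorem 5.3).
4. For Matérn-$\nu$ targets with $1-\tau\le T^{-\kappa}$, we show that transfer improves the regret exponent if and only if $\kappa>d/(2\nu+d)$ (Theorem 5.4).

## 2. Related Work

Rank-based methods include the ensemble weights of Feurer et al. (2018) and the offline surrogates of Tan et al. (2025). Lyu et al. (2026) bound the generalization error of ranking surrogates. Akimoto (2022) shows that high Kendall correlation makes a surrogate-assisted information-geometric step decrease the expected objective. The closest result to ours is (1). The upper bound in Theorem 5.1 refines its proof, which compares two balls of equal radius, by giving each ball its own radius.

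Value-based analyses of transfer assume that source and target differ by a small or simple function (Dai et al., 2022; Lin et al., 2025). Such assumptions are not invariant under increasing transformations of the source. RA-TBO also states a no-regret theorem. It assumes valid confidence bands for the fused model, and its bound does not improve with $\tau$.

Without a source, rates under growth conditions are classical up to logarithms (Auer et al., 2007; Bubeck et al., 2011; Munos, 2011). For Matérn kernels, see Scarlett et al. (2017) and Ma & Scarlett (2026).

We borrow several techniques from this literature. Our lower bounds use the standard hidden-bump argument. Theorem 5.3 adapts the MeDZO schedule of Hadiji (2019) and the lower-bound method of Lattimore (2015) and Locatelli & Carpentier (2018). Theorem 5.4 uses elimination with local polynomials (cf. Wang et al., 2018) and barycentric spanners (Awerbuch & Kleinberg, 2004). To our knowledge, minimax rates under a Kendall constraint have not been obtained before.

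## 3. Problem Formulation and Background

Let $\mathcal X=[0,1]^d$, let $P$ be Lebesgue measure, and let $v_d$ be the volume of the Euclidean unit ball. Write $\Delta_f(x)=f(x_f)-f(x)$. Appendix A collects the notation.

**Kendall's correlation** of measurable $f,g$ is

$$\tau(f,g)=\mathbb E\big[\operatorname{sgn}(f(X)-f(Y))\operatorname{sgn}(g(X)-g(Y))\big],$$

where $X,Y$ are independent and uniform on $\mathcal X$. A pair of points is *concordant* if the product of signs is $1$.

**Function classes.** Fix $\alpha\ge1$, $L,\mu>0$ and $\delta\in(0,1]$. The target class $\mathcal F$ consists of the $L$-Lipschitz functions with

$$\Delta_f(x)\ge\mu\min(\|x-x_f\|,\delta)^\alpha\qquad(x\in\mathcal X).\tag{2}$$

In particular $\Delta_f(x)\ge\mu'\|x-x_f\|^\alpha$, where $\mu'=\mu(\delta/\sqrt d)^\alpha$. The class $\mathcal G$ of regular sources is defined likewise with $(\beta,L_g,\mu_g,\delta)$. For the lower bounds we assume

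$$\mu\delta^{\alpha-1}\le L/48,\qquad \mu_g\delta^{\beta-1}\le L_g/48.\tag{3}$$

Assumptions D.1 and D.2 of RA-TBO give (2) and (3) after decreasing $\delta$, and also $\mu$ or $\mu_g$ if the corresponding order is $1$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $d$ and the class parameters.

**Protocol.** A possibly randomized algorithm knows $g$, $T$, the class parameters and the noise level $\sigma\in[0,1]$. It sequentially observes $f(x_t)+\sigma\xi_t$ for $t\le T$, with independent standard Gaussian $\xi_t$, and returns $\hat x$. We consider three losses:

- the positional error $\|\hat x-x_f\|$;
- the simple regret $\Delta_f(\hat x)$;
- the cumulative regret $R_T=\sum_{t\le T}\Delta_f(x_t)$.

A *minimax* loss at level $\eta$ is the infimum over algorithms of the supremum of the expected loss over admissible pairs with $1-\tau(f,g)\le\eta$.

**Finite-armed bandits.** MOSS (Audibert & Bubeck, 2009) starts by playing each of its $k$ arms once. In $n$ rounds with $\sigma>0$, its expected regret is at most $39\sigma\sqrt{kn}$ plus the sum of the arms' gaps (Lattimore & Szepesvári, 2020, Theorem 9.1).

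For a finite set $S$ and $n\ge2|S|$, let $\mathrm{Select}(S,n)$ run MOSS on $S$ and return the point played in a uniformly random round after the first $|S|$. If $\sigma=0$, it returns the best point. The first $|S|$ rounds cost exactly the sum of the gaps, so

$$\mathbb E\Delta_f(\hat x)\le\min_S\Delta_f+C\sigma\sqrt{|S|/n}.\tag{4}$$

If $\sigma=1$, then also

$$\mathbb ER_n\le n\min_S\Delta_f+C\sqrt{|S|n}.\tag{5}$$

When $n<2|S|$, Select plays and returns an arbitrary point of $S$. Since gaps are bounded, (4) and (5) then still hold for $\sigma=1$.

## 4. Transfer by Cell Medians

### 4.1. Motivation

Kendall's $\tau$ barely changes when the source is altered on a small set, whereas the source's maximizer can move anywhere. We therefore rank regions by their medians. High correlation forces a good region to appear early in this ranking, and target evaluations can then identify it.

### 4.2. Source Candidates

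For $h\in\{1,\frac12,\frac14,\dots\}$, partition $\mathcal X$ into dyadic cubes of side $h$, called *$h$-cells*. Sort them in decreasing order of the lower median of $g$ on each cell. Let $S_g(h,k)$ be the set of centers of the first $k$ cells, or of all cells if there are fewer. This set depends only on the ordering induced by $g$.

Given $\eta>0$, let $h(k)$ be the least dyadic side with $kh^{2d}>2\eta$, or $1$ if there is none.

### 4.3. Graded Nets

For large budgets we use a search that ignores the source. Let $\alpha>1$ and $z=d(1-1/\alpha)$. For $y\in\mathcal X$ and $h\le1$, put $\rho_i=2^ih^{1/\alpha}$ for $i=0,1,\dots$, stopping at the first $\rho_i\ge\sqrt d$. In $\{x\in\mathcal X:\|x-y\|\le\rho_i\}$, take a maximal $s_i$-separated set, where $s_i=\mu'(\rho_i/2)^\alpha/(4L)$. Let $\mathcal N(y,h)$ be the union of these sets. Lemma C.2 shows that $|\mathcal N(y,h)|\le C_1h^{-z}$.

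### 4.4. The Algorithm

For $p>0$, define the mutually inverse decreasing functions

$$N_p(h)=h^{-p}\max\{1,\sigma^2h^{-2}\},\qquad \Phi_p(n)=\max\{n^{-1/p},(\sigma^2/n)^{1/(p+2)}\},$$

and put

$$\mathcal E=\min\big\{\eta^{1/(2d)},\ \Phi_{2d}(T/\eta),\ \Phi_z(T)\big\}.\tag{6}$$

For $T=0$, set $\mathcal E=\eta^{1/(2d)}$.

**Algorithm 1.** Run the branch whose term attains the minimum in (6).

1. Play and return the single point of $S_g(h(1),1)$.
2. Put $k=\lceil\eta\mathcal E^{-2d}/4\rceil$ and run $\mathrm{Select}(S_g(h(k),k),T)$.
3. Start from any $\hat x_0$. For $j=1,2,\dots$, while the budget allows, set $n_j=\lceil2C_1N_z(2^{-j})\rceil$ and $\hat x_j=\mathrm{Select}(\mathcal N(\hat x_{j-1},2^{-j}),n_j)$. Play the last $\hat x_j$ in the remaining rounds and return it.

## 5. Theoretical Analysis

### 5.1. Sharp Optimization Consistency

We begin with the quantity in (1). Let $\omega(\eta)$ be the supremum of $\|x_f-x_g\|$ over $f\in\mathcal F$ and $g\in\mathcal G$ with $1-\tau(f,g)\le\eta$.

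**Theorem 5.1** (Sharp Consistency).

*(a) For all $\alpha,\beta\ge1$ and $\eta\in(0,1]$, we have $\omega(\eta)\asymp\eta^{1/(d(\alpha+\beta))}$.*

*(b) Let $\alpha,\beta>1$, and restrict both maximizers to $[\zeta,1-\zeta]^d$ for a fixed $\zeta\in(0,\frac12)$. Then, as $\eta\to0$,*

$$\omega(\eta)\sim\Big(\frac{LL_g}{\mu\mu_g}\Big)^{\frac1{\alpha+\beta}}\Big(\frac{\eta}{4v_d^2}\Big)^{\frac1{d(\alpha+\beta)}}.$$

Thus the exponent in (1) is optimal for $x_g$ exactly when $\alpha=\beta$. The proof is in Appendix B.

### 5.2. Minimax Rates

Our main theorem covers all algorithms and all budgets.

**Theorem 5.2** (Minimax Consistency and Regret). *Let $f$ range over $\mathcal F$, and let $\eta\in(0,1]$ and $\sigma\in[0,1]$. Assume $\alpha>1$ and $T\ge0$, or $\alpha=1$ and $T=0$.*

*(a) If $g$ ranges over all measurable functions, the minimax positional error is $\asymp\mathcal E^{1/\alpha}$.*

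*(b) If $g$ ranges over $\mathcal G$, it is $\asymp\min\{\eta^{1/(d(\alpha+\beta))},\mathcal E^{1/\alpha}\}$.*

*(c) In both cases the minimax simple regret is $\asymp\mathcal E$. For $\sigma=1$, the minimax cumulative regret is*

$$\asymp T\mathcal E=\min\Big\{T\eta^{\frac1{2d}},\ \eta^{\frac1{2d+2}}T^{\frac{2d+1}{2d+2}},\ T^{\frac{z+1}{z+2}}\Big\}.$$

For example, under the hypotheses of (1), with $\alpha>1$ and $T\ge1$ exact evaluations, the optimal positional error has order

$$\min\Big\{\eta^{\frac1{d(\alpha+\beta)}},\ (\eta/T)^{\frac1{2d\alpha}},\ T^{-\frac1{d(\alpha-1)}}\Big\}.$$

The three terms correspond to trusting the source's maximizer, searching along its ranking, and ignoring it. If $\beta>\alpha$, the best median cell has a better worst-case exponent than $x_g$ even with no evaluations. If $\beta<\alpha$, then $x_g$ remains optimal up to constants for all $T\le\eta^{-(\alpha-\beta)/(\alpha+\beta)}$. The proof is in Appendices C and D.

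### 5.3. Unknown Correlation and Multiple Sources

Algorithm 1 takes $\eta$ as an input. The next theorem describes what is possible without it.

**Theorem 5.3** (Cost of Adaptation). *Let $\alpha>1$, $\sigma=1$, $T\ge2$ and $\Gamma\ge\sqrt T$. Put*

$$\Psi(\eta)=T\min\{(\eta/\Gamma)^{1/(2d+1)},\ \Gamma^{-1/(z+1)}\}.$$

*(a) If $\Gamma\le T^{(z+1)/(z+2)}$, a single algorithm satisfies, for all $f\in\mathcal F$ and all measurable $g_1,\dots,g_K$,*

$$\mathbb ER_T\le C\sqrt K(\log T)^{3/2}\big(\Gamma+\Psi(\eta)\big),\qquad \eta=1-\max_j|\tau(f,g_j)|.$$

*(b) Suppose that an algorithm has $\mathbb ER_T\le\Gamma$ on all pairs in $\mathcal F\times\mathcal G$ with $\tau=1$. Then for every $\eta\in(0,1]$, it has $\mathbb ER_T\ge c\Psi(\eta)-\Gamma$ on some pair in $\mathcal F\times\mathcal G$ with $1-\tau\le\eta$.*

Taking $\eta=1$ in (b) shows that full protection against negative transfer removes the worst-case benefit of transfer. An algorithm with regret $O(T^{(z+1)/(z+2)})$ for every source has regret of that same order on some pair with $\tau=1$. The proof is in Appendix E.

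### 5.4. The Threshold for Matérn Kernels

Finally, we replace $\mathcal F$ by the usual target class of Gaussian process optimization.

**Theorem 5.4** (Transfer Threshold). *Fix $\nu>0$, $\kappa\ge0$ and $\sigma=1$. Let $f$ range over the unit ball of the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) on $\mathcal X$. Let $g$ range over measurable functions with $1-\tau(f,g)\le T^{-\kappa}$. As $T\to\infty$, the minimax cumulative regret is*

- *$\Omega(T^{(\nu+d)/(2\nu+d)})$ if $\kappa\le d/(2\nu+d)$;*
- *$O(T^{(\nu+d)/(2\nu+d)-b})$ for some $b=b(d,\nu,\kappa)>0$ if $\kappa>d/(2\nu+d)$.*

The first exponent is the optimal one without a source. The maximum information gain satisfies $\gamma_T\asymp T^{d/(2\nu+d)}$ (see Ma & Scarlett, 2026, Table 1), so the threshold lies at $1-\tau\approx1/\gamma_T$. The proof is in Appendix F.

## 6. Conclusion

We have determined how accurately Kendall correlation locates an optimum, both alone and together with target evaluations. The optimal rates are attained by ranking cells by their source medians. We make no claim about the acquisition function of RA-TBO itself. We have not determined the minimax rate for $\alpha=1$ with $T>0$, or the best value of $b$ in Theorem 5.4.

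## A. Table of Notations

| Notation | Meaning |
|---|---|
| $\alpha,\beta$ | Growth orders of the target and the source |
| $\eta$ | Upper bound on $1-\tau$ |
| $z$ | $d(1-1/\alpha)$ |
| $B(x,t)$ | Open Euclidean ball, intersected with $\mathcal X$ |
| $S_g(h,k)$ | Centers of the $k$ cells of side $h$ with the highest medians |
| $\mathcal N(y,h)$ | Graded net around $y$ |
| $\mathcal E$ | The rate (6) |

## B. Proof of Sharp Consistency

### B.1. Upper Bounds

Let $r=\|x_f-x_g\|>0$, $\bar r=\min(r,\delta)$ and $\theta\in(0,\frac12]$. Put

$$a=\min\{\theta\bar r,\ \mu((1-\theta)\bar r)^\alpha/L\},\qquad b=\min\{\theta\bar r,\ \mu_g((1-\theta)\bar r)^\beta/L_g\}.$$

The balls $U=B(x_f,a)$ and $V=B(x_g,b)$ are disjoint. For $x\in U$ and $y\in V$ we have $\|y-x_f\|\ge(1-\theta)\bar r$, so

$$\Delta_f(x)<La\le\mu((1-\theta)\bar r)^\alpha\le\Delta_f(y).$$

Symmetrically, $\Delta_g(y)<\Delta_g(x)$. The sign product is therefore $-1$ on $U\times V$ and on $V\times U$, which gives

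$$1-\tau\ge4P(U)P(V).\tag{7}$$

A ball of radius $t\le\frac12$ centered in $\mathcal X$ has measure at least $2^{-d}v_dt^d$. With $\theta=\frac12$ we have $a\ge c\bar r^\alpha$, $b\ge c\bar r^\beta$ and $\bar r\ge r\delta/\sqrt d$. Hence $1-\tau\ge cr^{d(\alpha+\beta)}$, which is the upper bound in (a).

For (b), fix $\theta$. By (a), $r\to0$ uniformly as $\eta\to0$. For small $\eta$, it follows that $\bar r=r$, that the second terms attain both minima, and that neither ball meets the boundary. Then (7) reads

$$\eta\ge4v_d^2\Big(\frac{\mu\mu_g}{LL_g}\Big)^d((1-\theta)r)^{d(\alpha+\beta)}.$$

Let $\eta\to0$ and then $\theta\to0$.

### B.2. Matching Examples

Take $\theta=3$ for (a), and any fixed $\theta\in(0,3]$ for (b). Let $p$ be the center of $\mathcal X$, and let $q$ be at a small distance $r\le\delta/7$ from it. Put

$$a=\mu((1+2\theta)r)^\alpha/L,\qquad b=\mu_g((1+2\theta)r)^\beta/L_g.$$

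By (3), $a,b\le r/6$, so $U=B(p,a)$ and $V=B(q,b)$ are disjoint. For small $\lambda>0$, let $\phi(t)=\max(t,\lambda t)$ and define

$$f(x)=-L\min\{\|x-p\|,\ a+\phi(\|x-q\|-b)\},$$
$$g(x)=-L_g\min\{\|x-q\|,\ b+\phi(\|x-p\|-a)\}.$$

These functions have the required Lipschitz constants.

**Growth.** Let $t=\|x-p\|$. We check that both entries of the minimum defining $f$ are at least $\mu\min(t,\delta)^\alpha/L$. For the first entry this follows from (3). For the second there are three cases.

- If $t\le(1+\theta)r$, the entry is at least $a-\lambda b$. This is at least $\mu((1+\theta)r)^\alpha/L$ for small $\lambda$.
- If $t\ge4r$, the entry is at least $t-r-b\ge t/2$, and (3) applies.
- If $(1+\theta)r<t<4r$, we are in case (b), so $\alpha,\beta>1$. The entry is at least $\theta r-b$, which exceeds $\mu(4r)^\alpha/L$ for small $r$.

Thus $f\in\mathcal F$ with $x_f=p$. Symmetrically, $g\in\mathcal G$ with $x_g=q$.

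**Correlation.** On $U$, both functions are strictly decreasing functions of $\|x-p\|$. On $V$, both are strictly decreasing functions of $\|x-q\|$. Outside $U\cup V$, both are strictly decreasing functions of $\min\{\|x-p\|-a,\|x-q\|-b\}$, and both are smaller than anywhere on $U\cup V$. All level sets are null.

So almost every pair outside $(U\times V)\cup(V\times U)$ is concordant, and $1-\tau\le4v_d^2(ab)^d$. Choose $r$ to make the right side equal to $\eta$. This proves the lower bound in (a) for small $\eta$, and monotonicity of $\omega$ extends it to $(0,1]$. Letting $\eta\to0$ and then $\theta\to0$ completes (b). ∎

*Remark B.1* (Other Domains and Smooth Maxima). The upper bound in (a) holds on any compact domain where small balls centered in the domain have measure at least $ct^d$. The volume estimate behind (1) uses this condition implicitly.

The proof also uses Lipschitz continuity only at the maximizers. If $\Delta_f(x)\le C\|x-x_f\|^2$ and likewise for $g$, we may apply it to $-\sqrt{\Delta_f}$ and $-\sqrt{\Delta_g}$, which doubles the exponent. For nondegenerate quadratic maxima this gives $1/(2d)$, whereas (1) gives $1/(4d)$.

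## C. Proof of the Minimax Upper Bounds

### C.1. Two Lemmas

**Lemma C.1** (Median Ranking). *Let $f,g$ be measurable, let $Q$ be an $h$-cell, and suppose $kh^{2d}>2(1-\tau(f,g))$. Then one of the first $k$ cells contains a point $x$ with $f(x)\ge\inf_Qf$. If $f$ is $L$-Lipschitz, then $\min_{S_g(h,k)}\Delta_f\le2L\sqrt d\,h$.*

*Proof.* We may assume that $Q$ is not among the first $k$ cells. Let $M$ be its median, and let $U=Q\cap\{g\le M\}$. Let $V$ be the part of the first $k$ cells on which $g\ge M$. Their medians are at least $M$, so $P(V)\ge kh^d/2$. Also $P(U)\ge h^d/2$.

If the first conclusion fails, then $f(u)>f(v)$ and $g(u)\le g(v)$ for all $(u,v)\in U\times V$. Hence $1-\tau\ge2P(U)P(V)\ge kh^{2d}/2$, a contradiction. For the second conclusion, take $Q\ni x_f$ and note that cells have diameter $\sqrt d\,h$. ∎

In particular, if $f\in\mathcal F$ and $1-\tau\le\eta$, then

$$\min_{S_g(h(k),k)}\Delta_f\le C(\eta/k)^{1/(2d)}.\tag{8}$$

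When $k\le2\eta$, this is immediate because gaps are bounded.

**Lemma C.2** (Graded Nets). *For $\alpha>1$, $h\le1$ and $f\in\mathcal F$,*

$$|\mathcal N(y,h)|\le C_1h^{-z},\qquad \min_{\mathcal N(y,h)}\Delta_f\le\tfrac14\Delta_f(y)+\mu'h.$$

*Proof.* By a volume comparison and $\rho_i\le2\sqrt d$, the $i$-th set has at most $(1+2\rho_i/s_i)^d\le C\rho_i^{-d(\alpha-1)}$ points. These bounds form a geometric series with sum at most $C_1h^{-z}$.

Let $i$ be the least index with $\|x_f-y\|\le\rho_i$. Some net point is within $s_i$ of $x_f$, so its gap is at most $\mu'(\rho_i/2)^\alpha/4$. If $i=0$, this is at most $\mu'h$. Otherwise $\|x_f-y\|>\rho_i/2$, and it is at most $\Delta_f(y)/4$. ∎

### C.2. Analysis of Algorithm 1

We show that $\mathbb E\Delta_f(\hat x)\le C\mathcal E$, and that $\mathbb ER_T\le CT\mathcal E$ when $\sigma=1$.

**Branch 1.** Apply (8) with $k=1$.

**Branch 2.** Here $m=\eta\mathcal E^{-2d}\ge1$ and $T=m\max\{1,\sigma^2\mathcal E^{-2}\}$. By (8), the best candidate has gap at most $C\mathcal E$. If $m\le4$, it is the only candidate. Otherwise $2k\le m\le T$ and $\sigma\sqrt{k/T}\le\mathcal E$, so (4) and (5) give the claims.

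**Branch 3.** Let $e_j=\mathbb E\Delta_f(\hat x_j)$. Lemma C.2 and (4), applied conditionally on $\hat x_{j-1}$, give $e_j\le e_{j-1}/4+C2^{-j}$. Hence $e_j\le C2^{-j}$.

For $t\ge1$ we have $t^zN_z(h)\le N_z(h/t)\le t^{z+2}N_z(h)$. If $J\ge0$ phases fit in the budget, then

$$T<\sum_{j\le J+1}n_j\le CN_z(2^{-J})\le N_z(c2^{-J}).$$

Therefore $2^{-J}\le C\Phi_z(T)$, which proves the first claim. For $\sigma=1$ we have $n_j\asymp2^{j(z+2)}$, and (5) gives

$$\mathbb ER_T\le C\sum_{j\le J}n_j2^{-j}+Te_J\le CT2^{-J}.$$

The bounds in terms of $\Phi_z(T)$ hold for every $T\ge1$ and do not use the source.

**Positional error.** By Jensen's inequality, $\mathbb E\|\hat x-x_f\|\le(\mathbb E\Delta_f(\hat x)/\mu')^{1/\alpha}$. If $g\in\mathcal G$, we may instead return $x_g$ and use Theorem 5.1. This proves all upper bounds in Theorem 5.2. ∎

## D. Proof of the Minimax Lower Bounds

### D.1. Testing

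Fix an algorithm and a source. Suppose that $f_i=f_0$ outside $B_i$, that $|f_i-f_0|\le u$, and that $B_1,\dots,B_m$ are disjoint. Let $\mathbb P_i$ be the law of the queries, observations and output under $f_i$. Let $T_i$ count the queries in $B_i$. Then

$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\min\Big\{\mathbb E_0T_i,\ \frac{u}{2\sigma}\sqrt{\mathbb E_0T_i}\Big\},\tag{9}$$

with the second term omitted if $\sigma=0$. The first bound holds because two runs with shared randomness agree until $B_i$ is queried. The second follows from Pinsker's inequality and the chain-rule bound $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le u^2\mathbb E_0T_i/(2\sigma^2)$. Some $i$ has $\mathbb E_0T_i\le T/m$.

If $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac12$ and two nonnegative losses always satisfy $\ell_0+\ell_i\ge a$, then integrating against $\min(\mathbb P_0,\mathbb P_i)$ gives

$$\mathbb E_0\ell_0+\mathbb E_i\ell_i\ge a/2.\tag{10}$$

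### D.2. A Hard Family

Let $0<h\le w\le r/2\le1/8$. Let $p$ be the center of $\mathcal X$, and let $\|q-p\|=r$. Put

$$D(x)=\min\{\|x-p\|,\ w+\|x-q\|\}.$$

Let $\psi$ be the piecewise linear function through $(0,0)$, $(h,h)$ and $(2w,2h)$, with slope $1$ afterwards. It is strictly increasing and $1$-Lipschitz. Choose $m\ge c(w/h)^d$ disjoint balls $B_i=B(c_i,h)\subset B(q,w)$, and define

$$g=-L_gD,\qquad f_0=-\tfrac L3\psi(D),\qquad f_i(x)=\max\{f_0(x),\ L(h/3-\|x-c_i\|)\}.$$

The maximizers are $p$ for $g$ and $f_0$, and $c_i$ for $f_i$. All the functions have the required Lipschitz constants.

**Locality.** We have $D(c_i)\le2w-h$. If $t=\|x-c_i\|\ge h$, then $\psi(D(x))\le h+t$. Hence $f_0(x)\ge-L(h+t)/3\ge L(h/3-t)$, so $f_i=f_0$ outside $B_i$. On $B_i$ we have $D\le2w$, so $0\le f_i-f_0\le Lh$.

**Separation.** On $B(q,w)$ we have $D\ge w\ge h$, so $\Delta_{f_0}\ge Lh/3$ there. Outside $B_i$ we have $\Delta_{f_i}\ge Lh/3$. Thus, for every $x$,

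$$\Delta_{f_0}(x)+\Delta_{f_i}(x)\ge Lh/3,\qquad \|x-p\|+\|x-c_i\|\ge r/2.\tag{11}$$

**Correlation.** The level sets of $D$ are null, so $\tau(f_0,g)=1$. Let $W=\{D\le2w\}$. For $f_i$, almost every pair avoiding $B_i$ is concordant. So is every pair with $x\in B_i$ and $y\notin W$, since $f_i(x)\ge f_0(x)>f_0(y)=f_i(y)$. Hence

$$1-\tau(f_i,g)\le4P(B_i)P(W)\le C(hw)^d.$$

**Growth of the targets.** We have $\|c_i-p\|\le3r/2$ and

$$D(x)\ge\max\{\min(\|x-p\|,w),\ \|x-p\|-r\},\qquad \psi(s)\ge\max\{\min(s,h),\ s-r\}.$$

So at distance $t$ from its maximizer, each of $f_0,\dots,f_m$ has gap at least $\frac L3\max\{\min(t,h),t-4r\}$. For $t\le h$ or $t\ge8r$, this is at least $Lt/6$, which gives (2) by (3). For the remaining $t$, (2) holds if $Lh/3\ge\mu(8r)^\alpha$.

**Growth of the source.** At distance $t$ from $p$, the gap of $g$ is at least $L_gt/2$ when $t\le w$ or $t\ge2r$. Otherwise it is at least $L_gw$. Hence $g\in\mathcal G$ whenever

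$$w\ge w_g(r):=\mu_g\min(2r,\delta)^\beta/L_g.$$

By (3), $w_g(r)\le\min(r/2,Cr^\beta)$.

Now suppose that, for a sufficiently small constant $c_0\le1$,

$$\text{(i) } Lh\ge3\mu(8r)^\alpha,\qquad \text{(ii) } (hw)^d\le c_0\eta,\qquad \text{(iii) } T\le c_0(w/h)^d\max\{1,\sigma^2h^{-2}\}.$$

By (i) and (ii), every $f_i$ lies in $\mathcal F$ and satisfies $1-\tau(f_i,g)\le\eta$. By (iii) and (9), some $i$ has $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac12$. By (10) and (11), every algorithm then has worst-case simple regret at least $Lh/12$, cumulative regret at least $TLh/12$, and positional error at least $r/8$.

### D.3. Choice of Parameters

Let $\alpha>1$ and $0<\epsilon\le\mathcal E$. Put $m_\epsilon=\min\{\eta\epsilon^{-2d},\epsilon^{-z}\}$. By (6),

$$m_\epsilon\ge1,\qquad T\le m_\epsilon\max\{1,\sigma^2\epsilon^{-2}\}.$$

With $M=c_0^{-1/d}$ and a small constant $\lambda\le1$, set

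$$h=\lambda\epsilon,\qquad w_0=Mm_\epsilon^{1/d}h,\qquad r_0=2M\lambda\epsilon^{1/\alpha}.\tag{12}$$

Then $h\le w_0\le r_0/2\le1/8$ for small $\lambda$. We check the three conditions.

- Since $\alpha>1$, (i) holds for all $r\le r_0$ when $\lambda$ is small.
- Since $(hw_0)^d\le M^d\lambda^{2d}\eta$, (ii) holds for $w=w_0$ when $\lambda$ is small.
- Condition (iii) holds for all $w\ge w_0$.

For (a), take $\epsilon=\mathcal E$ and $(w,r)=(w_0,r_0)$. For (c), take $\epsilon=\mathcal E$ and $(w,r)=(w_0,2w_0)$. In the latter case $w=r/2\ge w_g(r)$, so $g\in\mathcal G$.

For (b), take

$$\epsilon=\min\{\mathcal E,\eta^{\alpha/(d(\alpha+\beta))}\},\qquad r=r_0,\qquad w=\max\{w_0,w_g(r_0)\}\le r_0/2.$$

Then $g\in\mathcal G$. Condition (ii) still holds for small $\lambda$, because $(hw_g(r_0))^d\le C\lambda^d\epsilon^{d(1+\beta/\alpha)}\le C\lambda^d\eta$.

Finally, if $\alpha=1$ and $T=0$, take $h=w=r/2=\lambda\eta^{1/(2d)}$. Then (i) follows from (3), (ii) holds for small $\lambda$, (iii) is trivial, and $g\in\mathcal G$. This completes the proof of Theorem 5.2. ∎

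## E. Proof of the Cost of Adaptation

### E.1. Upper Bound

First run Branch 3 for $\lfloor\Gamma^{(z+2)/(z+1)}\rfloor\le T$ rounds. By Appendix C.2, its regret is at most $C\Gamma$, and its output $y_0$ satisfies $\mathbb E\Delta_f(y_0)\le C\Gamma^{-1/(z+1)}$.

Let $J=\lceil\log_2(2T)\rceil$. For $i=1,2,\dots$, put $n_i=2^i$ and $k_i=\lceil\Gamma^2/n_i\rceil$. Compute $y_i=\mathrm{Select}(S_i,n_i)$, where

$$S_i=\{y_0,\dots,y_{i-1}\}\cup\bigcup_{j\le K}\ \bigcup_{l=0}^{J}\big(S_{g_j}(2^{-l},k_i)\cup S_{-g_j}(2^{-l},k_i)\big).$$

Stop at time $T$. Truncating a phase only lowers its regret.

Every phase that starts has $n_i\le2T\le2\Gamma^2$. Hence $i\le J$, $\sum_in_i\le4T$ and $|S_i|\le CKJ\Gamma^2/n_i$. Write $b_i=\mathbb E\min_{S_i}\Delta_f$. By (5), phase $i$ has expected regret at most $n_ib_i+C\sqrt{KJ}\,\Gamma$. By (4), a completed phase satisfies

$$\mathbb E\Delta_f(y_i)\le b_i+C\sqrt{KJ}\,\Gamma/n_i.$$

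Applying Lemma C.1 to the best signed source gives $b_i\le C((\eta/k_i)^{1/(2d)}+1/T)$.

Let $\epsilon=\max\{(\eta/\Gamma)^{1/(2d+1)},\Gamma/T\}\le1$. Phases with $n_i\le2\Gamma/\epsilon$, which include the first, have $k_i\ge\Gamma\epsilon/2$ and therefore $b_i\le C\epsilon$. If a later phase starts, then the last of these phases was completed and had $n_i>\Gamma/\epsilon$. Its output has expected gap at most $C\sqrt{KJ}\,\epsilon$ and belongs to all later candidate sets.

Since also $y_0\in S_i$, every phase satisfies

$$b_i\le C\sqrt{KJ}\min\{\epsilon,\Gamma^{-1/(z+1)}\}\le C\sqrt{KJ}\,(\Gamma+\Psi(\eta))/T.$$

Summing over the phases proves (a).

### E.2. Lower Bound

Let $\epsilon=\Psi(\eta)/T\le1$. Then $m_\epsilon=\min\{\eta\epsilon^{-2d},\epsilon^{-z}\}\ge\Gamma\epsilon$. If $\Gamma\epsilon<1$, then $\Psi(\eta)<T/\Gamma\le\Gamma$ and there is nothing to prove.

Otherwise $m_\epsilon\ge1$. Use the family of Appendix D.2 with the parameters (12) and $(w,r)=(w_0,2w_0)$. As before, (i) and (ii) hold and $g\in\mathcal G$.

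Since $\tau(f_0,g)=1$, the regret under $f_0$ is at most $\Gamma$. Each query in $\bigcup_iB_i$ costs at least $Lh/3$ under $f_0$, so some $i$ has $\mathbb E_0T_i\le3\Gamma/(Lhm)$. By (9) and $m\ge c\Gamma\epsilon$,

$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le C\sqrt{h\Gamma/m}\le C\sqrt\lambda\le\tfrac12$$

for small $\lambda$. Now (10) and (11) give $\mathbb E_iR_T\ge TLh/6-\Gamma$, which proves (b). ∎

## F. Proof of the Matérn Threshold

### F.1. Polynomial Estimates

Up to equivalent norms, the RKHS consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ (Wendland, 2005, Chapter 10). In this appendix, polynomials have degree at most $q=\lceil\nu\rceil$, and constants may depend on the kernel. Let $Q\subset\mathcal X$ be a cube of side $h$.

**(P1)** Every $f$ in the unit ball is within $Ch^\nu$ of a polynomial on $Q$.

To see this, split a Sobolev extension of $f$ at frequency $1/h$. By Cauchy–Schwarz, the high-frequency part is bounded by $Ch^\nu$, and the derivatives of order $q+1$ of the low-frequency part are bounded by $Ch^{\nu-q-1}$. Taylor's theorem gives the claim.

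**(P2)** Every polynomial $\pi$ satisfies $\sup_Q\|\nabla\pi\|\le Ch^{-1}\sup_Q|\pi|$. This follows by scaling and the equivalence of norms in finite dimension.

**(P3)** For measurable $E\subset Q$ of positive measure, $\sup_Q|\pi|\le(4dP(Q)/P(E))^q\sup_E|\pi|$ (Brudnyi & Ganzburg, 1973).

### F.2. Lower Bound

We add a linear tilt to a bump family like that of Scarlett et al. (2017). Let $\varphi$ be smooth and supported in the open unit ball, with $0\le\varphi\le1=\varphi(0)$. Put $h=\lambda T^{-1/(2\nu+d)}$ and $u=\lambda h^\nu$. Write $x^{(1)}$ for the first coordinate of $x$. Choose $m\ge ch^{-d}$ disjoint balls $B_i=B(c_i,h)\subset\{x^{(1)}\le\frac12\}$, and set

$$g(x)=x^{(1)},\qquad f_0=ug/2,\qquad f_i(x)=f_0(x)+u\varphi((x-c_i)/h).$$

By Sobolev scaling, all the targets have norm at most $C\lambda$. Almost every pair avoiding $B_i$ is concordant, so $1-\tau(f_i,g)\le4v_dh^d$. For small $\lambda$ and $\kappa\le d/(2\nu+d)$, all the pairs $(f_i,g)$ are therefore admissible.

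We have $\Delta_{f_0}\ge u/4$ on $B_i$ and $\Delta_{f_i}\ge u/2$ outside $B_i$. By (9), some $i$ has $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le u\sqrt{T/m}/2$, which is at most $\frac12$ for small $\lambda$. By (10), the worst-case regret is at least $Tu/16=cT^{(\nu+d)/(2\nu+d)}$.

### F.3. Upper Bound

Smoothness alone does not make $f$ nearly constant on a cell containing its maximizer, so Lemma C.1 does not suffice. We use a dichotomy. If the near-optimal set fills little of that cell, it is cheap to search. Otherwise $f$ is flat there, and the source ranking applies.

**An elimination round at side $h$.** We maintain an active set $A$, initially $\mathcal X$. For each $h$-cell $Q$ meeting $A$, take a basis $\pi_1,\dots,\pi_s$ of the polynomials restricted to $A\cap Q$. Here $s\le C$. Choose $y_1,\dots,y_s\in A\cap Q$ so that $|\det(\pi_i(y_j))|$ is at least half its supremum. By Cramer's rule, the associated Lagrange functions satisfy $|l_j|\le2$ on $A\cap Q$.

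Evaluate each $y_j$ exactly $\lceil4h^{-2\nu}\log T\rceil$ times. With $\bar f_j$ the resulting average, put $\hat f=\sum_j\bar f_jl_j$ on $A\cap Q$.

The whole run forms at most $T$ averages. So, with probability at least $1-2/T$, each is within the corresponding $h^\nu$ of its mean. The complementary event contributes at most $C$ to the expected regret, and we exclude it from now on. By (P1), $|\hat f-f|\le C_2h^\nu$ on $A$.

Keep the points with $\hat f\ge\sup_A\hat f-(2C_2+1)h^\nu$. This keeps every active point whose value is within $h^\nu$ of $\sup_Af$. It keeps only points within $(4C_2+1)h^\nu$ of that supremum.

**The algorithm.** For small $a,a'>0$, choose powers of two

$$\Lambda\asymp T^a,\qquad H\asymp T^{-1/(2\nu+d)-a'},\qquad \ell=\Lambda H,\qquad \rho\asymp H\Lambda^{-\nu-1}.$$

Put $\eta=T^{-\kappa}$, $k=\lfloor2\eta\rho^{-2d}\rfloor+1$ and $\theta=C_3\Lambda^{-1/q}$, where $C_3$ is a large constant. Run the following steps until time $T$.

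1. Perform rounds at sides $1,\frac12,\dots,\ell$.
2. Call an $\ell$-cell *thin* if $A$ meets at most $\theta\Lambda^d$ of its $H$-cells. Delete from $A$ all points that lie neither in a thin cell nor in one of the first $k$ cells of side $\rho$ in the median ranking.
3. Perform rounds at sides $\ell/2,\dots,H$, and then play any active point.

After Step 1,

$$\{\Delta_f\le\ell^\nu\}\subset A\subset\{\Delta_f\le C\ell^\nu\}.\tag{13}$$

After Step 2, $A$ meets at most $\theta H^{-d}+k$ cells of side $H$, and hence at most that many of any larger side.

**Step 2 keeps a point with gap at most $CH^\nu$.** Let $x_f$ be any maximizer, and let $Q$ be its $\ell$-cell. If $Q$ is thin, then $x_f$ itself is kept.

Suppose that $Q$ is not thin. Let $\pi$ approximate $\Delta_f$ on $Q$ as in (P1), and put $M=\sup_Q|\pi|$. By (13) and (P2), $|\pi|\le C(\ell^\nu+M/\Lambda)$ on each $H$-cell of $Q$ that meets $A$. These cells fill more than a fraction $\theta$ of $Q$. By (P3),

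$$M\le C(4d/C_3)^q(\Lambda\ell^\nu+M),$$

where $C$ does not depend on $C_3$. Choose $C_3$ so that the prefactor is at most $\frac12$. Then $M\le\Lambda\ell^\nu$, so $\Delta_f\le C\Lambda^{\nu+1}H^\nu$ on $Q$.

Now approximate $\Delta_f$ within $CH^\nu$ by a polynomial on the $H$-cell of $x_f$. This polynomial is bounded there by $C\Lambda^{\nu+1}H^\nu$. By (P2), it varies by at most $C\Lambda^{\nu+1}H^\nu\rho/H\le CH^\nu$ on the $\rho$-cell of $x_f$. Hence $\Delta_f\le CH^\nu$ throughout that $\rho$-cell.

By Lemma C.1, one of the first $k$ cells of side $\rho$ contains a point with gap at most $CH^\nu$. For large $T$ we have $CH^\nu\le\ell^\nu$. So this point is active by (13), and Step 2 keeps it.

**Regret.** Elimination rounds preserve $\sup_Af$. Hence every point played in the round at side $h$ has gap at most $Ch^\nu$, and the final point has gap at most $CH^\nu$. A round involving $n$ cells therefore costs at most $Cnh^{-\nu}\log T$. Summing the geometric series gives

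$$\mathbb ER_T\le C\log T\,\big(\ell^{-d-\nu}+(\theta H^{-d}+k)H^{-\nu}\big)+CTH^\nu+C.$$

Substituting the parameters,

$$\mathbb ER_T\le C\log T\cdot H^{-d-\nu}\Big[\Lambda^{-d-\nu}+\Lambda^{-1/q}+\eta H^{-d}\Lambda^{2d(\nu+1)}+H^d\Big]+CTH^\nu+C.$$

Fix $a\in(0,1/(2\nu+d))$ with $2d(\nu+1)a<\kappa-d/(2\nu+d)$. At $a'=0$, we have $H^{-d-\nu}\asymp T^{(\nu+d)/(2\nu+d)}$, and every term in brackets is a negative power of $T$. By continuity of the exponents, the first summand still has exponent below $(\nu+d)/(2\nu+d)$ for small $a'>0$. For such $a'$, we also have $TH^\nu\asymp T^{(\nu+d)/(2\nu+d)-\nu a'}$. This proves Theorem 5.4. ∎
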